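# Sharp Bounds on the Transferability of Representations via Task-Relatedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehra, Zhang and Hamm bound the target cross-entropy of a frozen representation by $L+H+\tau W$, the sum of a reference loss, a label mismatch and a Wasserstein term. We determine the best possible bound in these quantities for linear classifiers and label maps that merge no classes. Beyond an explicit threshold, $L+\tau W$ is replaced by Fano's function of $\tau W/m$, where $m$ is a margin determined by $L$. The improvement is by an unbounded factor, and the new bound is optimal for every number of classes and all $L$ and $W$. We also replace $W$ by a smaller discrepancy that can be estimated at rate $n^{-1/2}$ in every dimension. When classes are merged, we show that the earlier bound fails for linear classifiers, and we prove a sharp substitute. For non-linear classifiers, our bound is optimal for two classes and optimal up to a constant in general. We also bound the 0-1 loss.

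## 1 Introduction

A common form of transfer learning (TL) fits a new classifier on the features of a frozen encoder. To explain when this works, Mehra, Zhang and Hamm [1] compare the target task with a reference task whose class prior, labels and features have been transformed. Their main result [1, Theorem 3] is

$$\text{optimal target loss}\ \le\ L+H+\tau W. \tag{1}$$

Here $L$ is the re-weighted reference loss, $H$ is the conditional entropy of the label map, $W$ is a Wasserstein distance, and $\tau$ is a Lipschitz constant. They leave open the extension to the 0-1 loss and to divergences that are easier to estimate.

We ask what the best bound of this kind is. For $K$ classes, let $m=\log\frac{K-1}{e^L-1}$ and $\epsilon=\tau W/m$. For linear classifiers and a label map that merges no classes, the answer is

$$H+\begin{cases}L+\tau W, & \epsilon\le 1-e^{-L},\\[2pt] \epsilon\log\frac{K-1}{\epsilon}+(1-\epsilon)\log\frac1{1-\epsilon}, & 1-e^{-L}\le\epsilon\le 1-\frac1K,\\[2pt] \log K, & \epsilon\ge1-\frac1K.\end{cases}$$

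In the middle range, a distribution shift therefore costs as much as label noise of rate $\epsilon$. For fixed $K$ and $\tau W>0$, this cost tends to zero with $L$, whereas (1) always charges at least $\tau W$.

Our contributions are the following.

- We prove this bound and its optimality, in a stronger form that replaces $W$ by a smaller discrepancy (Theorem 3).
- We show that this discrepancy is the least one that controls all linear classifiers, and that it has a dimension-free estimation rate (Theorems 2 and 7). Our bound can be near zero while (1) is nearly trivial for *every* choice of $\tau$ and of the transformations (Proposition 1).
- We characterize the label maps for which (1) holds for linear classifiers, and give a sharp bound valid for all label maps (Theorems 1 and 4).
- We improve (1) for non-linear classifiers and bound the 0-1 loss, with lower bounds in both cases (Theorems 5 and 6).

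## 2 Related Work

**Bounds on transferability:** Tran et al. [2] introduced the conditional entropy term for tasks with shared inputs. They explicitly assume that the relabelled source classifier belongs to the target hypothesis class. Mehra et al. [1] extended the analysis to different inputs. Theirs is the closest work, and we use their transformation model. Other cross-task bounds [3, 4] treat bounded losses and are also linear in a Wasserstein distance. We know of no earlier determination of the optimal form of (1).

**Learning under distribution shifts:** Discrepancies adapted to a hypothesis class are due to [5, 6]. Our analysis of such a discrepancy borrows the Gumbel representation of softmax (see [7]), barycentric transport costs [8], and the fact that labels enter a logistic loss only through class means [9]. Class means and variances are used to explain transfer in [10]. The sensitivity of convex linear classification to label noise, which is related to Theorem 1, was shown in [11].

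**Robust optimization and entropy bounds:** For a fixed linear classifier, the worst loss over a Wasserstein ball equals the nominal loss plus a norm penalty [12, 13]. From that literature we take the dual envelope of a loss and the device of sending a small mass far away. The maximum of conditional entropy over such a ball is studied in [14]. These works fix the nominal distribution, whereas we fix only its loss. Fano's function is also the sharp modulus of continuity of conditional entropy in total variation [15]. Our upper bounds use temperature scaling [16].

## 3 Sharp analysis of TL using task-relatedness

**Problem setting and notations:** A task is a distribution of features $z\in\mathbb R^d$ and labels, with finite first moment. The reference $R$ has $K_R\ge2$ classes and the target $T$ has $K_T\ge2$, all of positive probability. We do not require $K_R\ge K_T$. Norms are Euclidean unless indicated. The loss of a classifier $h$ on a task $P$ is $\mathcal L_P(h)=\mathbb E_P[-\log h_y(z)]$.

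Let $\mathcal G_\tau$ be the set of classifiers for which every $\log h_y$ is $\tau$-Lipschitz. A *linear* classifier is the softmax of logits $s_j(z)=\langle w_j,z\rangle+b_j$, and we identify it with $s$. Put $\|s\|=\max_{i,j}\|w_i-w_j\|$ and $\mathcal H_\tau=\{s:\|s\|\le\tau\}$. By Lemma 1, $\mathcal H_\tau$ consists exactly of the linear members of $\mathcal G_\tau$. The set of all linear classifiers is $\mathcal H_\infty$.

**Definition 1** (Transferability [1]). The transferability to $T$ for a class $\mathcal H$ is $\mathcal L_T(\mathcal H)=\inf_{h\in\mathcal H}\mathcal L_T(h)$.

All proofs are in the Appendix.

### 3.1 The task transformation model

The model of [1] replaces the reference prior by a prior $D$. It then draws a new label $i$ from the reference label $j$ with probability $B_{ij}$, and applies an invertible linear map $A$ to the features. The result is the task $R'''$.

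We write $S$ for the task obtained by applying only $D$ and $A$. Given a reference classifier $h_R$, put $h_S=h_R\circ A^{-1}$ and

$$L=\mathcal L_S(h_S),\qquad H=-\sum_{i,j}D_jB_{ij}\log B_{ij},\qquad W=W(R''',T).$$

Thus $L$ is the re-weighted reference loss of [1]. The distance $W(P,Q)$ is the least value of $\mathbb E\|Z-Z'\|$ over *couplings* $(Z,Z',Y)$, meaning that $(Z,Y)\sim P$ and $(Z',Y)\sim Q$. The distance $W_p$ is defined in the same way from $(\mathbb E\|Z-Z'\|^p)^{1/p}$.

**Assumption 1.** (i) $h_S\in\mathcal G_\tau$. (ii) $R'''$ and $T$ have the same class prior.

Theorems 1 and 2 of [1] state that, under (ii),

$$\mathcal L_{R'''}(Bh_S)\le L+H,\qquad \mathcal L_T(g)\le\mathcal L_{R'''}(g)+\kappa W\quad\text{for all } g\in\mathcal G_\kappa. \tag{2}$$

The proof of (1) uses the Lipschitz condition for $Bh_S$. This follows from (i), and is equivalent to (i) when $B$ is a permutation. If only that condition is known, our results apply with $(R''',Bh_S)$ as the reference and $(L+H,0)$ in place of $(L,H)$.

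To deduce (1) from (2), one needs $Bh_S$ to lie in the target class. This holds for $\mathcal G_\tau$, but $Bh_S$ need not be linear when $h_S$ is. Call a reference class $j$ *active* if $D_j>0$. Say that $B$ *merges* if some row has positive entries in two active columns. The permutations used in the main experiments of [1] do not merge.

**Theorem 1.** *Suppose that $B$ merges and that its active columns are not all equal. There is $c=c(B,D)>0$ such that, for all $\tau,\eta>0$, some tasks on $\mathbb R$ satisfy*

$$L\le\eta,\qquad W=0,\qquad \mathcal L_T(\mathcal H_\infty)\ge H+c,$$

*with $A=I$ and $h_R$ optimal for $R$ in $\mathcal H_\tau$.*

For example, place three classes at $-N,0,N$ with priors $\frac14,\frac12,\frac14$, and merge the outer two. The right side of (1) tends to $0$ as $N\to\infty$. The two target classes have the same mean, so by Jensen's inequality every linear classifier has loss at least $\log2$.

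If all active columns are equal, a constant classifier has loss $H$. Together with Theorem 3, this shows that (1) holds for linear classifiers on all tasks exactly when $B$ does not merge or has equal active columns.

### 3.2 Distribution mismatch

For $r,u\ge0$, define

$$\psi_r(s;z,y)=\Big(r+\max_{j\ne y}s_j(z)-s_y(z)\Big)_+,\qquad \ell_u(s;z,y)=\log\Big(1+e^u\sum_{j\ne y}e^{s_j(z)-s_y(z)}\Big).$$

So $\ell_0$ is the cross-entropy loss.

**Definition 2** (Mismatch). For tasks $P,Q$ with the same prior $\pi$ on $K$ classes, the mismatch at radius $r$ is

$$\Delta_r(P,Q)=\sup_{\|s\|\le1}\big\{\mathbb E_Q\,\psi_0(s)-\mathbb E_P\,\psi_r(s)\big\}.$$

**Theorem 2.**

*(a) $\Delta_r(P,Q)$ is the least number such that, for all $\kappa>0$ and $s\in\mathcal H_\kappa$,*

$$\mathcal L_Q(s)\le\mathbb E_P\,\ell_{\kappa r}(s)+\kappa\,\Delta_r(P,Q).$$

*(b) For every coupling,*

$$\Delta_r(P,Q)\le\mathbb E\big(\|Z'-\mathbb E[Z\mid Z',Y]\|-r\big)_+\le\mathbb E\big(\|Z'-Z\|-r\big)_+.$$

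*In particular, $0\le\Delta_0(P,Q)\le W(P,Q)$.*

*(c) Let $\mu_y$ and $\Sigma_y$ denote class means and covariances, and let $W^{\rm feat}$ be the 1-Wasserstein distance between the unlabelled feature distributions. Then*

$$\Delta_0(P,Q)\le\sum_y\pi_y\|\mu^Q_y-\mu^P_y\|+\min\Big\{W^{\rm feat},\ \sum_y\pi_y\sqrt{(K-1)\|\Sigma^Q_y\|_{\rm op}}\Big\}.$$

By (a), $\Delta_0$ is the best possible replacement for $W$ in the second inequality of (2) for linear classifiers. By (b), contracting a class toward its mean adds no mismatch, and neither does a displacement shorter than $r$.

### 3.3 Bounding transferability using task-relatedness

Define

$$\lambda_K(x)=\log\big(1+(K-1)e^{-x}\big),\qquad \Phi_K(m,\delta)=\min_{0\le t\le1}\{\lambda_K(tm)+t\delta\}.$$

Fano's function is $F_K(\epsilon)=\epsilon\log\frac{K-1}\epsilon+(1-\epsilon)\log\frac1{1-\epsilon}$ on $[0,1-\frac1K]$, and $F_K(\epsilon)=\log K$ for larger $\epsilon$. For $m>0$, Lemma 2 gives

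$$\Phi_K(m,\delta)=\begin{cases}\lambda_K(m)+\delta,&\delta/m\le1-e^{-\lambda_K(m)},\\ F_K(\delta/m),&\text{otherwise.}\end{cases}\tag{3}$$

The *margin* of a loss $L$ is $m=\lambda_K^{-1}(L)=\log\frac{K-1}{e^L-1}$. We assume $L<\log K$, so that $m>0$. Otherwise a constant classifier already has loss at most $H+\log K$.

**Theorem 3** (Main result).

*(a) Let Assumption 1 hold with $h_S$ linear. Suppose that $B$ does not merge and that there are $K\ge2$ active classes. Let $\bar T$ be $T$ with each label replaced by the unique active class that produces it. Then, for all $0\le r<m/\tau$,*

$$\mathcal L_T(\mathcal H_\tau)\le\underbrace{H}_{\text{label mismatch}}+\underbrace{\Phi_K\big(m-\tau r,\ \tau\Delta_r(S,\bar T)\big)}_{\text{reference loss and distribution mismatch}}.\tag{4}$$

*At $r=0$, the right side is at most $H+\Phi_K(m,\tau W)$, which is at most $L+H+\tau W$.*

*(b) Fix $K\ge2$, a non-merging $B$ with $K$ columns, $\tau>0$, $L\in(0,\log K)$ and $W\ge0$. Over tasks in $\mathbb R^K$ with uniform $D$ and these values,*

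$$\sup\ \mathcal L_T(\mathcal H_\tau)=H+\Phi_K(m,\tau W).$$

*This remains true if $h_R$ is required to be optimal for $R$ in $\mathcal H_\tau$.*

**Definition 3** (Task-relatedness). The relatedness of $T$ to $R$ is the infimum over $r$ of the right side of (4).

The improvement over (1) is strict whenever $\tau W>m(1-e^{-L})$. The radius $r$ gives up part of the margin in order to ignore short displacements. This yields a higher-order dependence on the shift.

**Corollary 1.** *Under the assumptions of Theorem 3(a), for every $p\ge1$,*

$$\mathcal L_T(\mathcal H_\tau)\le H+\lambda_K(m/p)+F_K\Big(\big(\tau W_p(R''',T)/m\big)^p\Big).$$

### 3.4 Arbitrary label maps, non-linear classifiers and the 0-1 loss

In this subsection $B$ is arbitrary and $K=K_T$.

**Linear classifiers:** By Theorem 1, a small reference cross-entropy is not enough when classes are merged. It is enough that the one-hot reference label $e_j$ be close to an affine function of the features.

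**Theorem 4.** *Let Assumption 1(ii) hold. Let $f:\mathbb R^d\to\mathbb R^{K_R}$ be affine, with $\|f(z)-f(z')\|_1\le\kappa\|z-z'\|$ for some $\kappa>0$. Put*

$$\epsilon=\mathbb E_{(z,j)\sim S}\|f(z)-e_j\|_1+\kappa\,\Delta_0(R''',T).$$

*Then, for every $\tau>0$,*

$$\mathcal L_T(\mathcal H_\tau)\le H+\Phi_K(\tau/\kappa,\ \tau\epsilon/\kappa),\qquad \mathcal L_T(\mathcal H_\infty)\le H+F_K(\epsilon).$$

*The value $F_K(\epsilon)$ cannot be lowered for any $K$ and $\epsilon$.*

**Non-linear classifiers:** Let $\chi(u)=-\log(1-e^{-u}/2)$ for $u\ge0$, and $\chi(u)=\log2-u$ for $u\le0$. For $a,b\ge0$, put

$$\chi_{a,b}(u)=\inf_v\{a\chi(v)+b|v-u|\},\qquad c(a,b)=\log\sup_u\big(e^{-\chi_{a,b}(u)}+e^{-\chi_{a,b}(-u)}\big),$$

$$\Psi(\Lambda,\delta)=\inf_{a,b\ge0}\{a\Lambda+b\delta+c(a,b)\}.$$

Since $c(1,1)=0$, we have $\Psi(\Lambda,\delta)\le\Lambda+\delta$.

**Theorem 5.** *Let $V$ be the supremum of $\mathcal L_T(\mathcal G_\tau)$ over all instances of Assumption 1 with $K$ target classes whose reference loss, label mismatch and distance are at most $L$, $H$ and $W$.*

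*(a) If $0<L<\log K$ and $H\le\log K$, then*

$$V\le H+\min\{L+\tau W,\ \Phi_K(m,2\tau W)\}\le 6V.$$

*(b) If $K=2$, then $V\le\Psi(L+H,\tau W)$. Equality holds when $H=0$ and $L,W>0$.*

**The 0-1 loss:** The error rate is at most the cross-entropy divided by $\log2$. The next bound gains a logarithmic factor over this conversion of (1).

**Theorem 6.** *Under Assumption 1, let $q>0$ be the error rate of $\arg\max Bh_S$ on $T$. Then*

$$q\,\chi(\tau W/q)\le L+H,\qquad\text{and hence}\qquad q\le\frac{3(L+H+\tau W)}{\log\big(2+\frac{\tau W}{L+H}\big)}.$$

*Conversely, fix $q\in(0,1]$ and $W\ge0$. There are binary tasks with $H=0$, distance at most $W$, and $L$ arbitrarily close to $q\chi(\tau W/q)$, on which every classifier has target error at least $q/2$.*

### 3.5 Estimating the distribution mismatch

For distributions with a density, empirical measures converge in Wasserstein distance no faster than $n^{-1/d}$ [17]. The rate for $\Delta_r$ does not depend on $d$. Write $AP$ for the task $P$ with its features mapped by $A$.

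**Theorem 7.** *Let $P,Q$ have the same known prior $\pi$ on $K$ classes, and features of norm at most $\rho$. Form $\hat P,\hat Q$ from $n$ independent samples per class, weighted by $\pi$. With probability at least $1-\eta$, for all $r\ge0$ and all $A$ with $\|A\|_{\rm op}\le1$,*

$$\big|\Delta_r(A\hat P,\hat Q)-\Delta_r(AP,Q)\big|\le\frac{\rho\big(12K+2\sqrt{\log(2/\eta)}\big)}{\sqrt n}.$$

Thus $A$ and $r$ may be chosen on the same sample. Maps of larger norm are covered by rescaling $P$. Since $\Phi_K$ is 1-Lipschitz in $\delta$, the resulting error in (4) is at most $\tau$ times this quantity.

## 4 Analysis of examples

**The bound improves even with the same distance $W$.** The table evaluates (1) and (3) with $H=0$.

| $K$ | $L$ | $\tau W$ | $\log K$ | Bound (1) | $\Phi_K(m,\tau W)$ |
|---|---|---|---|---|---|
| 2 | 0.1 | 0.5 | 0.69 | 0.60 | 0.53 |
| 2 | 0.01 | 1 | 0.69 | 1.01 | 0.52 |
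| 10 | 0.01 | 1 | 2.30 | 1.01 | 0.74 |
| 10 | 0.001 | 2.5 | 2.30 | 2.50 | 1.19 |

**Tuning cannot recover the full improvement.** The gain in the table comes from choosing the temperature optimally. The further gain from $\Delta_r$ cannot be obtained by tuning (1).

**Proposition 1.** *Let $d\ge K$ and $\gamma=\sqrt2\,m/\tau$. Take $K$ equally likely classes. Let class $y$ be the point $\gamma e_y$ in $R$, and have law $N(\gamma e_y,\sigma^2I_d)$ in $T$. With identity transformations, the relatedness of Definition 3 is at most*

$$(K-1)\big(e^{-m/2}+\tau\sigma e^{-m^2/(8\tau^2\sigma^2)}\big).$$

*The right side of (1) is at least $(1-O(d^{-1/2}))\log K$ as $d\to\infty$, uniformly over all transformations, reference classifiers and valid Lipschitz constants.*

## 5 Conclusion

For linear classifiers and non-merging label maps, we found the exact worst-case transferability given the reference loss, label mismatch and Wasserstein distance. The same bound holds with a smaller discrepancy whose estimation error does not depend on the dimension. We also treated merging label maps, non-linear classifiers and the 0-1 loss.

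**Limitations.** Our optimality statements are worst-case, and we report no experiments on trained encoders. Evaluating $\Delta_r$ is a non-convex problem for which we give no efficient algorithm, although Theorem 2(b,c) gives computable upper bounds. For non-linear classifiers, we determine the optimal bound only within a factor of 6 unless $K=2$ and $H=0$.

# Appendix

## A Proofs for Sec. 3

We omit the subscript $K$ from $\lambda$, $F$ and $\Phi$.

### A.1 Preliminary lemmas

**Lemma 1.** *A linear classifier $s$ lies in $\mathcal G_\tau$ if and only if $\|s\|\le\tau$.*

*Proof.* The gradient of the loss at label $y$ is a convex combination of the vectors $w_j-w_y$, so its norm is at most $\|s\|$. Conversely, the loss is at least $s_j-s_y$, which grows at rate $\|w_j-w_y\|$ along a ray. ∎

**Lemma 2.** *For $\epsilon\ge0$, $F(\epsilon)=\inf_{x\ge0}\{\lambda(x)+\epsilon x\}$. In particular, $F$ is concave and $F(0)=0$. Formula (3) holds, and $\Phi(m,\delta)\le\lambda(m)+F(\delta/m)$ for $\delta\ge0$.*

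*Proof.* The function $\lambda(x)+\epsilon x$ is strictly convex, with derivative $\epsilon-\frac{K-1}{K-1+e^x}$. For $0<\epsilon<1$ the derivative vanishes at $x^*=\log\frac{(K-1)(1-\epsilon)}\epsilon$. The value there is $-\log(1-\epsilon)+\epsilon x^*$, which is Fano's expression.

We have $x^*\ge0$ exactly when $\epsilon\le1-\frac1K$, and $x^*\le m$ exactly when $\epsilon\ge1-e^{-\lambda(m)}$. Minimizing over $[0,\infty)$ and over $[0,m]$ gives the two formulas. For the last claim, take any $x\ge0$, set $tm=\min\{x,m\}$, and use $\lambda(tm)\le\lambda(m)+\lambda(x)$. ∎

The next lemma shows that constant margins are the worst case for temperature scaling. The map $\lambda(x)\mapsto\lambda(t(x-u))$ need not be concave, so we construct a supporting line directly.

**Lemma 3.** *Let $m,u\ge0$ and $t\in[0,1]$. If a real random variable $M$ satisfies $\mathbb E\lambda(M)\le\lambda(m)$, then $\mathbb E\lambda(t(M-u))\le\lambda(t(m-u))$.*

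*Proof.* Put

$$\omega(x)=\frac{K-1+e^x}{K-1+e^{t(x-u)}},\qquad p(x)=\frac{e^x}{K-1+e^x}.$$

The set $I=\{x:x\ge t(x-u)\}$ is an interval containing $[0,\infty)$. On $I$ we have $\omega\ge1$ and $(\log\omega)'=p(x)-t\,p(t(x-u))\ge0$, since $p$ is increasing. Outside $I$ we have $\omega<1$. Hence $\omega(x)\le\omega(m)$ for $x\le m$, and $\omega(x)\ge\omega(m)$ for $x\ge m$.

Let $a=t\,\omega(m)\ge0$. The derivative of $\lambda(t(x-u))-a\lambda(x)$ is $t|\lambda'(x)|(\omega(m)-\omega(x))$, so this function is largest at $x=m$. That is,

$$\lambda(t(x-u))\le\lambda(t(m-u))+a\big(\lambda(x)-\lambda(m)\big)\quad\text{for all }x.$$

Set $x=M$ and take expectations. ∎

### A.2 The task transformation model (Sec. 3.1)

*Proof of Theorem 1.* Choose a row $i$ and active classes $j\ne j'$ with $B_{ij},B_{ij'}>0$. Give $R$ the uniform prior. Let class $j$ be uniform on $\{0,1\}$ and class $j'$ uniform on $\{2,3\}$. Place the other classes at distinct points of $(1,2)$. Take $A=I$ and $T=R'''$. Every classifier $g$ satisfies

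$$\mathcal L_T(g)-H=\mathbb E_{(Z,J)\sim S}\,\mathrm{KL}\big(B_{\cdot J}\,\|\,g(Z)\big).$$

Suppose this tends to zero along linear classifiers $g^n$. Then $g^n(z)\to B_{\cdot l}$ at every atom $(z,l)$ of $S$.

For each $k$, the ratio $g^n_k/g^n_i$ is the exponential of an affine function, so it is convex. Its increments over $[0,1]$ and $[2,3]$ tend to zero, and its derivative on $[1,2]$ lies between these increments. The ratio therefore tends to $B_{kj}/B_{ij}$ throughout $[1,2]$, and so $g^n\to B_{\cdot j}$ there. Every active class has an atom in $[1,2]$, so all active columns are equal. This is a contradiction, and hence $c=\mathcal L_T(\mathcal H_\infty)-H>0$.

Now multiply all features by $N$, which does not change $c$. Number the reference classes from left to right, and let $\theta_l$ strictly separate classes $l$ and $l+1$ before scaling. The logits $s_k(z)=\frac\tau{K_R}\sum_{l<k}(z-N\theta_l)$ lie in $\mathcal H_\tau$, and their loss on $R$ tends to zero as $N\to\infty$. The optimal $h_R$ does at least as well, and $L\le K_R\,\mathcal L_R(h_R)$. ∎

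### A.3 Distribution mismatch (Sec. 3.2)

*Proof of Theorem 2.* (a) Let $\xi_1,\dots,\xi_K$ be independent standard Gumbel variables, shifted to have mean zero. They satisfy $\mathbb E\max_j(x_j+\xi_j)=\log\sum_je^{x_j}$. Since $\psi_u(s;z,y)=\max_j\{s_j(z)+u1_{j\ne y}\}-s_y(z)$, it follows that

$$\ell_u(s;z,y)=\mathbb E_\xi\,\psi_u(s+\xi;z,y).$$

Adding $\xi$ changes only the biases, so $\|(s+\xi)/\kappa\|\le1$. Definition 2 gives

$$\mathbb E_Q\psi_0(s+\xi)\le\mathbb E_P\psi_{\kappa r}(s+\xi)+\kappa\Delta_r.$$

Averaging over $\xi$ proves the inequality.

Suppose the inequality holds with a number $\Delta$ in place of $\Delta_r$. Apply it to $\kappa s$ with $\|s\|\le1$, and divide by $\kappa$. Since $0\le\kappa^{-1}\ell_{\kappa u}(\kappa s)-\psi_u(s)\le\kappa^{-1}\log K$ for every $u\ge0$, letting $\kappa\to\infty$ gives $\Delta\ge\Delta_r$.

(b) Put $\bar Z=\mathbb E[Z\mid Z',Y]$. By subadditivity of the maximum and of the positive part,

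$$\psi_0(s;Z',Y)\le\psi_r(s;\bar Z,Y)+\Big(\max_{j\ne Y}\langle w_j-w_Y,Z'-\bar Z\rangle-r\Big)_+.$$

Convexity in $z$ gives $\mathbb E\psi_r(s;\bar Z,Y)\le\mathbb E_P\psi_r(s)$. Therefore

$$\Delta_r\le\sup_{\|s\|\le1}\mathbb E\Big(\max_{j\ne Y}\langle w_j-w_Y,Z'-\bar Z\rangle-r\Big)_+.\tag{5}$$

Cauchy–Schwarz gives the first bound, and conditional Jensen gives the second. Taking $s=0$ shows that $\Delta_0\ge0$.

(c) Subtract $s_1$ from every logit, so that $\|w_j\|\le1$ for all $j$. Since the priors agree,

$$\mathbb E_Q\psi_0-\mathbb E_P\psi_0=(\mathbb E_Q-\mathbb E_P)\max_js_j-\sum_y\pi_y\langle w_y,\mu^Q_y-\mu^P_y\rangle.$$

The function $\max_js_j$ is 1-Lipschitz, which gives the bound with $W^{\rm feat}$.

For the other bound, take $Z$ and $Z'$ independent given $Y$, so that $\bar Z=\mu^P_Y$. On $\{Y=y\}$, the integrand of (5) at $r=0$ is at most

$$\|\mu_y^Q-\mu_y^P\|+\Big(\sum_{j\ne y}\langle w_j-w_y,Z'-\mu^Q_y\rangle^2\Big)^{1/2}.$$

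The conditional mean of the last term is at most $\sqrt{(K-1)\|\Sigma_y^Q\|_{\rm op}}$. ∎

### A.4 Main bound (Sec. 3.3)

*Proof of Theorem 3(a).* Let $j(i)$ be the active class that produces the target label $i$. Relabelling by $j(\cdot)$ sends $R'''$ to $S$ and $T$ to $\bar T$. So $S$ and $\bar T$ have the same prior, and $W_p(S,\bar T)\le W_p(R''',T)$ for all $p$.

Let $s$ be the logits of $h_S$ restricted to the active classes. Then $\|s\|\le\tau$ and $\mathcal L_S(s)\le L$. For $t\in[0,1]$, define target logits

$$\tilde s_i=t\,s_{j(i)}+\log B_{i,j(i)}.$$

They lie in $\mathcal H_\tau$, and $\operatorname{softmax}(\tilde s)_i=B_{i,j(i)}\operatorname{softmax}(ts)_{j(i)}$. Class $i$ has target probability $B_{i,j(i)}D_{j(i)}$, so

$$\mathcal L_T(\tilde s)=H+\mathcal L_{\bar T}(ts).$$

Define $M(z,y)$ by $e^{-M}=\frac1{K-1}\sum_{j\ne y}e^{s_j-s_y}$. Then $\ell_0(s)=\lambda(M)$, so $\mathbb E_S\lambda(M)\le\lambda(m)$. Concavity of $x\mapsto x^t$ gives $\ell_{t\tau r}(ts)\le\lambda(t(M-\tau r))$. Theorem 2(a) with $\kappa=t\tau$, followed by Lemma 3, yields

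$$\mathcal L_{\bar T}(ts)\le\lambda\big(t(m-\tau r)\big)+t\tau\Delta_r(S,\bar T).$$

At $t=0$ both sides equal $\log K$. Minimizing over $t$ proves (4). The last assertion follows from $\Delta_0(S,\bar T)\le W$ and the choice $t=1$. ∎

*Proof of Theorem 3(b).* Part (a) gives the upper bound. For the lower bound, let $\gamma=\sqrt2\,m/\tau$, and place reference class $y$ at $\gamma e_y\in\mathbb R^K$ with probability $1/K$. We call this the *simplex reference*. The classifier $s^\circ(z)=\tau z/\sqrt2$ has norm $\tau$ and loss $\lambda(m)=L$. Take $A=I$.

Fix $\eta\in(0,1)$. In $\bar T$, a point of class $y$ stays at $\gamma e_y$ with probability $1-\eta$. Otherwise it moves to

$$\gamma e_y+\frac W\eta\cdot\frac{e_j-e_y}{\sqrt2},\qquad j\text{ uniform among the other classes}.$$

Obtain $T$ by passing the labels of $\bar T$ through $B$. Each class of $R'''$ is a point mass, so $W(R''',T)=W$.

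*Step 1: removing $B$.* Given target logits $s$, put $\bar s_j=\sum_{i:j(i)=j}B_{ij}(s_i-\log B_{ij})$. Then $\|\bar s\|\le\|s\|$. Jensen's inequality gives $\sum_je^{\bar s_j}\le\sum_ie^{s_i}$. Also $\mathbb E_T[s_y(z)]=\mathbb E_{\bar T}[\bar s_y(z)]-H$. Hence $\mathcal L_T(s)\ge H+\mathcal L_{\bar T}(\bar s)$.

*Step 2: symmetrization.* The task $\bar T$ is invariant under simultaneous permutations of coordinates and labels. The loss and the norm are convex in the logits, so averaging over these permutations increases neither. The averaged logits have the form $\alpha z_j+\beta\sum_kz_k+b$. They define the same classifier as $ts^\circ$ for some $t\in\mathbb R$, and $|t|\le1$ if the original norm was at most $\tau$. The same argument applied to $R$ shows that $s^\circ$ is optimal for $R$ in $\mathcal H_\tau$.

*Step 3: the loss of $ts^\circ$.* At a moved point, $s^\circ_j-s^\circ_y=\tau W/\eta-m$. So for $t\ge0$,

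$$\mathcal L_{\bar T}(ts^\circ)\ge(1-\eta)\lambda(tm)+t(\tau W-\eta m)\ge\lambda(tm)+t(\tau W-\eta m)-\eta\log K.\tag{6}$$

For $t<0$ the loss is at least $(1-\eta)\log K$, which is the right side of (6) at $t=0$. Therefore

$$\mathcal L_T(\mathcal H_\tau)\ge H+\Phi(m,\tau W)-\eta(m+\log K).$$

Let $\eta\to0$. ∎

*Proof of Corollary 1.* For $x\ge0$, convexity gives $x^p\ge1+p(x-1)$, so $(x-1+1/p)_+\le x^p/p$. Take $x=\tau\|Z-Z'\|/m$ and $\tau r=m(1-1/p)$. Theorem 2(b) gives $\tau\Delta_r\le\frac mp(\tau W_p/m)^p$, and $m-\tau r=m/p$. Apply (4) and Lemma 2. ∎

### A.5 Arbitrary label maps, non-linear classifiers and the 0-1 loss (Sec. 3.4)

*Proof of Theorem 4.* For $x>0$, put

$$\tilde B_{ij}=\frac{1+(e^x-1)B_{ij}}{K-1+e^x}.$$

The columns of $\tilde B$ sum to one. Any two entries have ratio at most $e^x$, and $\tilde B_{ij}\ge e^{-\lambda(x)}B_{ij}$.

Consider the logits $\sigma_i(v)=\sum_jv_j\log\tilde B_{ij}$ on $\mathbb R^{K_R}$. Their pairwise differences are $x$-Lipschitz for $\|\cdot\|_1$, and hence so is their loss. At $v=e_j$, the loss for label $i$ is $-\log\tilde B_{ij}\le-\log B_{ij}+\lambda(x)$. Thus $s=\sigma\circ f$ satisfies $\|s\|\le x\kappa$ and

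$$\mathcal L_{R'''}(s)\le H+\lambda(x)+x\,\mathbb E_S\|f(z)-e_j\|_1.$$

Theorem 2(a) gives $\mathcal L_T(s)\le H+\lambda(x)+x\epsilon$. Taking the infimum over $x\le\tau/\kappa$, or over all $x$, proves the two bounds.

For sharpness, let $\epsilon>0$ and take the task $\bar T$ from the proof of Theorem 3(b), with $\tau W/m=\epsilon$. Use it as both reference and target, with identity transformations and $f(z)=z/\gamma$. Then $H=\Delta_0=0$ and $\mathbb E\|f(z)-e_j\|_1=\sqrt2\,W/\gamma=\epsilon$. For $\eta<\epsilon$, Step 2 and (6) give $\mathcal L_{\bar T}(\mathcal H_\infty)\ge F(\epsilon-\eta)-\eta\log K$. Let $\eta\to0$. ∎

*Proof of Theorem 5(a).* Write $h=h_S$. Membership in $\mathcal G_\tau$ means that $h_j(z)\le e^{\tau\|z-z'\|}h_j(z')$ for all $j,z,z'$. This inequality is preserved by non-negative linear combinations. So $Bh\in\mathcal G_\tau$, and (2) gives the bound $H+L+\tau W$.

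We next prove the bound $H+\lambda(tm)+2t\tau W$ for each $t\in[0,1]$. For $t\ge\frac12$ it follows from the bound just proved, and for $t=0$ from the uniform classifier. Let $0<t<\frac12$.

Draw a random map $\phi$ from reference labels to target labels with $\Pr(\phi(j)=i)=B_{ij}$. Put

$$h^\phi_i=\sum_{j:\phi(j)=i}h_j,\qquad g^\phi_i=\frac{(h_i^\phi)^t}{\sum_k(h^\phi_k)^t},\qquad g=\mathbb E_\phi\,g^\phi.$$

Each $g_i^\phi$ satisfies $g^\phi_i(z)\le e^{2t\tau\|z-z'\|}g^\phi_i(z')$. Each $g_i$ is positive, because no row of $B$ is zero. Hence $g\in\mathcal G_{2t\tau}\subset\mathcal G_\tau$.

Define $M(z,j)$ by $\lambda(M)=-\log h_j(z)$. If $\phi(j)=i$, then $h_i^\phi\ge h_j$, and concavity of $x^t$ gives

$$1/g_i^\phi\le1+(K-1)^{1-t}\big(1/h_i^\phi-1\big)^t\le e^{\lambda(tM)}.$$

Therefore $g_i(z)\ge B_{ij}e^{-\lambda(tM(z,j))}$ for all $i,j$. By Lemma 3, $\mathcal L_{R'''}(g)\le H+\lambda(tm)$. The second inequality in (2) completes the upper bound.

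For the lower bound we use three instances. In each, every classifier has loss at least the conditional entropy of the target label given the feature.

1. Let $R=T$ have a single feature value and a prior of entropy $L$. This gives $V\ge L$.
2. If $H>0$, take the simplex reference, let all columns of $B$ equal a positive vector of entropy $H$, and let $T=R'''$. This gives $V\ge H$.
3. Take the simplex reference and $B=I$. With probability $\min\{\tau W/(2m),1-1/K\}$, move each point to a uniformly chosen other vertex. The vertices are $2m/\tau$ apart, so the distance is at most $W$. This gives $V\ge F(\tau W/(2m))$.

By Lemma 2,

$$H+\Phi(m,2\tau W)\le H+L+4F\big(\tau W/(2m)\big)\le6V.\qquad∎$$

*Proof of Theorem 5(b).* The function $\chi$ is a convex, decreasing $C^1$ bijection from $\mathbb R$ to $(0,\infty)$. It satisfies

$$e^{-\chi(u)}+e^{-\chi(-u)}=1,\qquad|\chi'|=\min\{1,e^\chi-1\}.\tag{7}$$

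Use labels $y=\pm1$, and write a classifier as $h_y(z)=e^{-\chi(yu(z))}$. Then $h\in\mathcal G_\tau$ if and only if the score $u$ is $\tau$-Lipschitz. One direction holds because $\chi$ is 1-Lipschitz. For the other, $u=\log(2h_{+1})$ where $u\le0$, and $u=-\log(2h_{-1})$ where $u\ge0$. A segment whose endpoints have scores of opposite signs can be split at a zero of $u$.

*Upper bound.* Let $u$ be the score of $Bh_S$. Fix $a,b\ge0$ and write $c=c(a,b)$. Since $\chi_{a,b}(x)\to0$ as $x\to\infty$, we have $c\ge0$. We must exhibit a classifier with loss at most $a(L+H)+b\tau W+c$.

If $ab=0$, then $c=\log2$ and the uniform classifier suffices. If $b>a$, then $\chi_{a,b}=\chi_{a,a}$, so we may lower $b$ to $a$. If $1<b\le a$, the claim follows from (2). So assume $0<b\le\min\{a,1\}$.

Choose $v\ge0$ with $a\chi'(v)=-b$. Then $\chi_{a,b}=a\chi$ on $[v,\infty)$, and $\chi_{a,b}$ is affine with slope $-b$ on $(-\infty,v]$. We claim that

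$$|\chi_{a,b}'|\le\min\{1,\ e^{\chi_{a,b}+c}-1\}.\tag{8}$$

The first bound holds because $b\le1$. On $[v,\infty)$, the second reads $a(e^\chi-1)\le e^{a\chi+c}-1$. For $a\ge1$, this follows from Bernoulli's inequality. For $a<1$, evaluating the supremum defining $c$ at $0$ gives $c\ge(1-a)\log2\ge(1-a)\chi$, which suffices. To the left of $v$, the slope is unchanged and $\chi_{a,b}$ is larger. This proves (8).

By (7) and (8), $G=\chi^{-1}\circ(\chi_{a,b}+c)$ is 1-Lipschitz. The definition of $c$ gives $e^{-\chi(G(x))}+e^{-\chi(G(-x))}\le1$, so $G(x)\le-G(-x)$. Hence $g(x)=\frac12(G(x)-G(-x))$ is odd, 1-Lipschitz, and at least $G(x)$. The classifier with score $g\circ u$ lies in $\mathcal G_\tau$. Its loss satisfies

$$\chi\big(y\,g(u(z'))\big)\le\chi_{a,b}(yu(z'))+c\le a\chi(yu(z))+b\tau\|z-z'\|+c.$$

Integrate over an optimal coupling of $R'''$ and $T$, and use the first inequality in (2).

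*Lower bound.* Work on $\mathbb R$, with identity transformations and reference score $\tau z$. Let $U(\Lambda,\delta)$ be the supremum of the target conditional entropy over finitely supported pairs of tasks with reference loss at most $\Lambda$ and distance at most $\delta/\tau$. Then $V\ge U(L,\tau W)$.

Under mixing of pairs, the loss is linear, the distance is convex and the conditional entropy is concave. So $U$ is concave, non-decreasing and bounded on $(0,\infty)^2$. It therefore has a supergradient $(a,b)\ge0$ at $(L,\tau W)$. Every pair with conditional entropy $E$, reference loss $L'$ and distance $W'$ then satisfies

$$U(L,\tau W)-aL-b\tau W\ge E-aL'-b\tau W'.$$

Fix $x\in\mathbb R$. Put the whole target at $x/\tau$, with prior $\pi_y\propto e^{-\chi_{a,b}(yx)}$. Put reference class $y$, with the same prior, at $yv_y/\tau$, where $v_y$ nearly attains the infimum defining $\chi_{a,b}(yx)$. The right side then approaches

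$$-\sum_y\pi_y\big(\log\pi_y+\chi_{a,b}(yx)\big)=\log\sum_ye^{-\chi_{a,b}(yx)}.$$

Taking the supremum over $x$ gives $U(L,\tau W)\ge aL+b\tau W+c(a,b)\ge\Psi(L,\tau W)$. ∎

*Proof of Theorem 6.* Let $h=Bh_S$ and take an optimal coupling of $R'''$ and $T$. On the event that $Z'$ is misclassified, $\sum_{i\ne Y}h_i(Z')\ge\frac12$. Since $h\in\mathcal G_\tau$, this implies $1-h_Y(Z)\ge\frac12e^{-\tau\|Z-Z'\|}$, that is,

$$-\log h_Y(Z)\ge\chi(\tau\|Z-Z'\|).$$

The conditional mean of $\|Z-Z'\|$ on this event is at most $W/q$. Jensen's inequality and (2) give $L+H\ge q\chi(\tau W/q)$.

Put $x=\tau W/q$ and $v=(L+H)/q$. Then $v\ge\chi(x)\ge\max\{e^{-x}/2,\ \log2-x\}$. Hence

$$\log(2+x/v)\le\log(2+2xe^x)\le\log2+2x\le3(v+x),$$

which is the explicit bound.

For the converse, take equally likely labels $y=\pm1$ on $\mathbb R$ and the score $\tau z$. In the reference, put class $y$ at $yW/q$ with probability $q$, and at $yN$ otherwise. In the target, move the first part of each class to $0$. This costs $W$, and $L\to q\chi(\tau W/q)$ as $N\to\infty$. Both labels are equally likely at $0$, so every classifier has error at least $q/2$. ∎

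### A.6 Estimating the distribution mismatch (Sec. 3.5)

*Proof of Theorem 7.* For fixed $y$, the function $z\mapsto\psi_r(s;Az,y)$ has the form $f(z)=\max_{k\le K}(\langle a_k,z\rangle+c_k)$ with $\|a_k\|\le1$. Additive constants do not affect deviations, so assume $\max_kc_k=\rho$. Then $f\ge0$ on the ball of radius $\rho$, and raising any $c_k<-\rho$ to $-\rho$ leaves $f$ unchanged there. We may thus assume $|c_k|\le\rho$.

Maurer's inequality [18] states that, for a 1-Lipschitz $\varphi:\mathbb R^K\to\mathbb R$, a class of $\mathbb R^K$-valued functions $g$, and independent uniform signs,

$$\mathbb E\sup_g\sum_i\varepsilon_i\varphi(g(z_i))\le\sqrt2\ \mathbb E\sup_g\sum_{i,k}\varepsilon_{ik}g_k(z_i).$$

With $\varphi=\max$ and the affine functions above, the right side is at most $2\sqrt2K\rho\sqrt n$. By symmetrization, each one-sided uniform deviation within one class has mean at most $4\sqrt2K\rho/\sqrt n$.

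Define

$$X_\pm=\sum_y\pi_y\Big[\sup_f\pm(\hat Q_y-Q_y)f+\sup_f\pm(P_y-\hat P_y)f\Big].$$

For all $r$ and $A$, the error in the theorem is at most $\max\{X_+,X_-\}$. Also $\mathbb EX_\pm\le12K\rho/\sqrt n$.

Changing one sample of class $y$ changes $X_\pm$ by at most $2\rho\pi_y/n$. The squares of these changes sum to at most $8\rho^2/n$. McDiarmid's inequality gives $\Pr(X_\pm>\mathbb EX_\pm+t)\le e^{-nt^2/(4\rho^2)}$, and a union bound finishes the proof. ∎

## B Proof for Sec. 4

*Proof of Proposition 1.* Use the classifier $s^\circ$ on the first $K$ coordinates, and the coupling $Z'=\gamma e_Y+\sigma\zeta$ with $\zeta\sim N(0,I_d)$. A centered Gaussian $X$ of variance at most $\sigma^2$ satisfies $\mathbb E(X-r)_+\le\sigma e^{-r^2/(2\sigma^2)}$. So (5) gives $\Delta_r\le(K-1)\sigma e^{-r^2/(2\sigma^2)}$. Taking $r=m/(2\tau)$ and $t=1$ in (4) proves the first claim.

For the second claim, consider any transformations satisfying Assumption 1(ii), with $h=Bh_S\in\mathcal G_\kappa$. Take an optimal coupling of $R'''$ and $T$. The feature $Z$ takes at most $K$ values. Let $\Pi$ be the orthogonal projection onto their span. Then $\mathbb E\|\Pi Z'\|\le\beta:=\gamma+\sigma\sqrt K$. Since $\Pi Z=Z$,

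$$\mathbb E\|Z\|\le\beta+W,\qquad W\ge\mathbb E\|Z'-\Pi Z'\|\ge\mathbb E\|Z'\|-\beta.$$

The labels are uniform, so the constant classifier $h(0)$ has loss at least $\log K$. The Lipschitz property and (2) give

$$L+H\ge\mathcal L_{R'''}(h)\ge\log K-\kappa(\beta+W).$$

Therefore

$$L+H+\kappa W\ge\frac W{\beta+W}\big(L+H+\kappa(\beta+W)\big)\ge\Big(1-\frac\beta{\mathbb E\|Z'\|}\Big)\log K.$$

Since $\mathbb E\|Z'\|\sim\sigma\sqrt d$ as $d\to\infty$, the claim follows. ∎
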